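\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mypara}[1]{\par\smallskip\noindent\textbf{#1}\enspace\ignorespaces}

\title{\textsc{Limits of Ontic State Recovery through Polynomial Readouts}}
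\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned state may determine the state of a system and still not yield it to a
simple readout. Zhang, Nguyen, Lei and Chao showed that, on a state family of
covering exponent $d$, polynomially many prediction targets certify recovery for
every encoder when the decoder may be an arbitrary map. We show that this
guarantee cannot be strengthened to affine decoders, or to polynomial decoders
of any fixed degree. With affine readouts and a fixed multiplier on the
prediction error, the sharp residual after $m$ targets has order
$(\log m)^{-1/d}$, in place of $m^{-1/(2d)}$. Our main result is that even exact
prediction does not restore a polynomial rate. For every $d\ge4$ there is one
fixed family, an arc or, for integer $d$, an isometric cube, on which every set
of $m$ targets is predicted exactly from a smooth injective encoder whose
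polynomial recovery error is at least $m^{-o(1)}$. The construction factors the
identity matrix using quadratic forms supported on a Ruzsa--Szemer\'edi graph.
For $d<2$, exact prediction gives a polynomial rate by known sampling theorems.
The range $2\le d<4$ remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Using a learned state requires reading something out of it. In practice the
readout is usually simple: a representation is frozen, and an affine map is
fitted from it to the quantity of interest~\citep{Alain2016}. Guarantees for
self-supervised prediction are often stated for the same kind of
map~\citep{Lee2021}. A representation can keep two states apart without making
their responses available in this form.

\citet{Zhang2026} identify a state with its responses to all admissible queries,
and ask how many of those responses must be predicted before the rest can be
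recovered. If $O(\varepsilon^{-d})$ balls of radius $\varepsilon$ cover the
state family, and the available queries distinguish its members, then
$O(\varepsilon^{-2d})$ targets serve every \textit{encoder} at accuracy
$\varepsilon$. Their \textit{decoder} searches a table of representative states.
It is natural to hope that more targets, still polynomially many, would make the
search unnecessary.

\begin{center}
\emph{``How many responses must be predicted before the others can be read out linearly?''}
\end{center}

There is no shortage of good representations. The indicator of the nearest
representative has $O(\varepsilon^{-d})$ coordinates, and every response is
within $\varepsilon$ of a linear function of it. The issue is whether a small
set of \emph{admissible} targets forces an \textit{encoder} to be this good. We
show that it need not, even when the state space is a four-dimensional cube,
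every response is $1$-Lipschitz, and the targets are predicted without error.

The paper makes three contributions:
\begin{enumerate}
\item \textit{Sharp affine transfer.} At every fixed multiplier on the
prediction error, the worst-case residual for affine readouts has order
$(\log m)^{-1/d}$ (Theorem~\ref{thm:multiplier}).
\item \textit{A superpolynomial budget at exact prediction.} For $d\ge4$, a
single fixed family rules out every polynomial budget, whatever the dependence
on the prediction error and whatever the fixed degree of the \textit{decoder}
(Theorem~\ref{thm:main}). This is the main result.
\item \textit{A light factorization of the identity.} For $\kappa\ge4$, the $N$
coordinate vectors of $\Rbb^N$ lie in the absolutely convex hull of vectors
$\phi_n$ with $\sum_n\|\phi_n\|_\infty^\kappa=N^{o(1)}$
(Theorem~\ref{thm:identity}). This supplies the family.
\end{enumerate}

\section{Readouts of an Ontic State}\label{sec:setup}

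\subsection{State, Prediction, and Recovery}

We use the model of \citet{Zhang2026}. A \emph{state} is a bounded function $f$
from a \emph{query universe} $\Ucal$ to $\Rbb$. The admissible states form a
nonempty family $\Fcal$ with metric $d_\Ucal(f,g)=\sup_q|f(q)-g(q)|$. A finite
\emph{input set} $Q\subset\Ucal$ is fixed, and a \emph{target set} is a nonempty
finite $P\subseteq\Ucal\setminus Q$. An \textit{encoder} is a map
$e:\Rbb^Q\to\Rbb^\ell$, with $\ell$ finite but unrestricted.

Write $\Lcal^\star_{Q,P}(e)$ for the least worst-case error with which an
arbitrary map of $e(f(Q))$ estimates $f(P)$. Write $\Rcal^\star_Q(e)$ for the
least worst-case error with which an arbitrary $\Fcal$-valued map estimates $f$.
Both errors use the supremum distance.

\begin{assumption}[Low-Dimensional Observability]\label{ass:low}
The set $\Ucal\setminus Q$ is nonempty, and there are $C\ge1$, $d>0$ and
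$\alpha\in(0,1]$ with two properties. For $0<\varepsilon\le1$, at most
$C\varepsilon^{-d}$ closed balls of radius $\varepsilon$ with centers in $\Fcal$
cover $\Fcal$. For all $f,g\in\Fcal$,
$\sup_{p\notin Q}|f(p)-g(p)|\ge\alpha d_\Ucal(f,g)$.
\end{assumption}

Under this assumption, \citet{Zhang2026} find for every $m\ge C^2/2$ a set $P$
of at most $m$ targets such that
\begin{equation}\label{eq:source}
\Rcal^\star_Q(e)\le\frac2\alpha\Lcal^\star_{Q,P}(e)
+\frac{2+\alpha}{\alpha}\Bigl(\frac{C^2}{2m}\Bigr)^{1/(2d)}
\qquad\text{for every }e.
\end{equation}
They also show that the order of the last term is sharp on a fixed arc, for
$\alpha=1$ and each $d>1$.

\subsection{Polynomial Readouts}

We now restrict the maps applied to the learned state. Bounded degree is a
natural restriction, since it does not depend on the affine coordinates chosen
for that state~\citep{LeeKondor2026}. Each query $q$ has a \emph{response
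function} $\hat q:\Fcal\to\Rbb$, given by $\hat q(f)=f(q)$.

\begin{definition}[Polynomial Prediction and Recovery]\label{def:poly}
For an integer $D\ge1$ and a bounded $u:\Fcal\to\Rbb$, let
\[
E_D(u;e)\coloneqq\inf_{\deg\pi\le D}\ \sup_{f\in\Fcal}\bigl|u(f)-\pi(e(f(Q)))\bigr|,
\]
where $\pi$ ranges over real polynomials on $\Rbb^\ell$. Define
\begin{equation}
\Lcal^D_{Q,P}(e)\coloneqq\max_{p\in P}E_D(\hat p;e),\qquad
\Rcal^D_Q(e)\coloneqq\sup_{q\in\Ucal\setminus Q}E_D(\hat q;e).
\end{equation}
\end{definition}

The case $D=1$ is that of affine readouts. Apart from its degree, the
\textit{decoder} is unconstrained. Its coefficients may be arbitrarily large,
its output need not belong to $\Fcal$, and it need not reproduce the inputs.

\begin{definition}[Affine Transfer Residual]\label{def:residual}
For a budget $m\ge1$ and a multiplier $1\le\Lambda<\infty$, let
\begin{equation}
\Tcal^\Lambda_m\coloneqq\inf_{|P|\le m}\ \sup_e\bigl[\Rcal^1_Q(e)-\Lambda\Lcal^1_{Q,P}(e)\bigr],
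\qquad
\Tcal^\infty_m\coloneqq\inf_{|P|\le m}\ \sup_{e:\ \Lcal^1_{Q,P}(e)=0}\Rcal^1_Q(e).
\end{equation}
\end{definition}

Clearly $\Tcal^\infty_m\le\Tcal^\Lambda_m\le\Tcal^1_m$. A lower bound on
$\Tcal^\infty_m$ is the strongest kind. It limits the additive term in any
transfer inequality, including one whose multiplier grows with $m$ or whose
dependence on the prediction error is nonlinear.

\subsection{Cube Families}

Our examples have simple geometry, and their inputs reveal the state. For $s>0$
put $\bar s=\lceil s\rceil-1$, and for $g:\Rbb^k\to\Rbb$ let
\[
\|g\|_{C^s}\coloneqq\sum_{|\beta|\le\bar s}\|\partial^\beta g\|_\infty
+\sum_{|\beta|=\bar s}\ \sup_{x\ne x'}
\frac{|\partial^\beta g(x)-\partial^\beta g(x')|}{\|x-x'\|_\infty^{s-\bar s}}.
\]

\begin{definition}[Cube Family]\label{def:cube}
Let $k\ge1$ be an integer and $s>0$. A \emph{$(k,s)$-cube family} is
$\Fcal=\{f_x:x\in[0,1]^k\}$ on the following universe. The inputs
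$Q=\{q_1,\dots,q_k\}$ and their duplicates $p_1,\dots,p_k\notin Q$ return
$f_x(q_i)=f_x(p_i)=x_i$. The remaining queries are countably many functions
$g\in C^\infty(\Rbb^k)$, supported in $[0,1]^k$ and satisfying
$\|g\|_{C^s}\le1$, and they return $f_x(g)=g(x)$.
\end{definition}

Every cube family satisfies
\begin{equation}\label{eq:cube-metric}
\|x-x'\|_\infty\le d_\Ucal(f_x,f_{x'})\le\|x-x'\|_\infty^{\min\{s,1\}}.
\end{equation}
It is therefore homeomorphic to the cube and has diameter $1$. A regular grid
shows that Assumption~\ref{ass:low} holds with $C=\alpha=1$ and
$d=k/\min\{s,1\}$. We regard its response functions as functions of
$x\in\Rbb^k$.

Two cases are of particular interest. The choice $(k,s)=(1,1/d)$ gives an arc
with a single input query, for any real $d\ge1$. The choice $s\ge1$ gives an
isometric copy of the cube. On that cube the $k$ duplicates alone give
$\Rcal^\star_Q(e)\le2\Lcal^\star_{Q,P}(e)$, so arbitrary readouts leave no
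residual at all.

\section{Main Results}\label{sec:results}

An arbitrary \textit{decoder} fails only when the \textit{encoder} merges
distant states, so it suffices to choose targets for pairs of states. An affine
\textit{decoder} also fails when the learned states satisfy an affine relation
that some response violates. The targets must now exclude all such relations.

\subsection{General Case}

We first record the guarantees that follow from standard tools.

\begin{proposition}[Affine Transfer Bounds]\label{prop:upper}
Under Assumption~\ref{ass:low}, there is a constant $A$, depending only on $C$,
$d$ and the diameter of $\Fcal$, such that for all $m\ge2$,
\begin{equation}
\Tcal^1_m\le A(\log m)^{-1/d},\qquad \Tcal^\infty_m\le A\,m^{-1/d+1/2}.
\end{equation}
\end{proposition}

The first bound is an entropy estimate for Lipschitz functions. The second is a
direct consequence of the sampling projections of \citet{Krieg2024}. It gives a
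polynomial budget at exact prediction when $d<2$.

\subsection{Sharpness at a Fixed Multiplier}

When the multiplier is constant, as it is in~\eqref{eq:source}, the logarithmic
rate is the correct one.

\begin{theorem}[Sharp Affine Transfer]\label{thm:multiplier}
Let $k\ge1$, $0<s\le1$ and $d=k/s$. There are a fixed $(k,s)$-cube family and
constants $c,A>0$ such that, for all $m\ge2$ and $1\le\Lambda<\infty$,
\begin{equation}
c\,(\Lambda^2\log m)^{-1/d}\le\boxed{\Tcal^\Lambda_m}\le A(\log m)^{-1/d}.
\end{equation}
\end{theorem}

Residual $\varepsilon$ thus costs $\exp(\Theta(\varepsilon^{-d}))$ targets at
each fixed multiplier. The proof uses an \textit{encoder} that makes a small
error on every target. It leaves open the possibility that sufficiently accurate
prediction restores a polynomial budget, as it does for $d<2$.

\subsection{Exact Prediction on a Fixed State Family}

To test this possibility, we give the learned state both the true coordinates
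and every target. On a cube family, define
\begin{equation}
e_P(x)\coloneqq\bigl(x,(\hat p(x))_{p\in P}\bigr)\in\Rbb^{k+|P|}.
\end{equation}
This \textit{encoder} is smooth and bi-Lipschitz, and a coordinate projection
predicts the targets. Hence
\[
\Lcal^1_{Q,P}(e_P)=0,\qquad\Rcal^\star_Q(e_P)=0.
\]

\begin{theorem}[Exact Prediction without Polynomial Recovery]\label{thm:main}
Let $k\ge1$, $s>0$ and $\kappa=k/s$. There are a fixed $(k,s)$-cube family and
numbers $\delta_m>0$ such that, for every $m\ge1$, every set $P$ of at most $m$
targets, and every degree $D\ge1$,
\begin{equation}\label{eq:main}
\boxed{\Rcal^D_Q(e_P)}\ge D^{-2-4s}\,\delta_m,
\qquad\text{where}\quad
\delta_m\ge
\begin{cases}
m^{-1/\kappa+1/4-o(1)},&\kappa<4,\\
m^{-o(1)},&\kappa\ge4.
\end{cases}
\end{equation}
In particular, $\Tcal^\infty_m\ge\delta_m$. If $\kappa>4$, there is $c>0$ such
that, for all large $m$,
\begin{equation}\label{eq:main-rate}
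\delta_m\ge\exp\bigl(-(\log m)^{1-c/\log\log\log m}\bigr).
\end{equation}
\end{theorem}

For $s\le1$, the number $\kappa$ is the exponent $d$ in
Assumption~\ref{ass:low}. So for $d\ge4$ no power of $m$ can replace the last
term of~\eqref{eq:source} once the \textit{decoder} has bounded degree. The
failure occurs on an arc for every real $d\ge4$, and on an isometric cube for
every integer $d\ge4$. Responses with $s$ bounded derivatives suffer the same
failure in dimension $k\ge4s$. The degree may even grow as a power of the
inverse accuracy.

\begin{corollary}[Superpolynomial Budget]\label{cor:budget}
Let $k\ge4s$, and take the family of Theorem~\ref{thm:main}. For
$0<\varepsilon<1$ put $D=\lfloor\varepsilon^{-1/(3+4s)}\rfloor$. Let
$m(\varepsilon)$ be the least size of a target set $P$ such that every
\textit{encoder} with $\Lcal^1_{Q,P}(e)=0$ has $\Rcal^D_Q(e)\le\varepsilon$. Then
\begin{equation}
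\frac{\log m(\varepsilon)}{\log(1/\varepsilon)}\longrightarrow\infty
\qquad\text{as }\varepsilon\to0.
\end{equation}
\end{corollary}

\subsection{From Induced Matchings to Independent Responses}

The theorem needs many response functions, each far from the span of all the
others. Functions with disjoint supports have this property, but only
$O(\varepsilon^{-d})$ of them can reach height $\varepsilon$. We must use
overlapping functions, and separate them by signed measures that cancel
\emph{exactly}. An approximate cancellation is of no use against unbounded
coefficients. A $C^s$ bump of height $\eta$ occupies volume of order
$\eta^{\kappa}$, which suggests the following cost.

\begin{definition}[Factorization Weight]\label{def:weight}
Let $Y$ be a finite set. A \emph{factorization} of $A\in\Rbb^{Y\times Y}$ is a
finite sum
\begin{equation}
A(y,z)=\sum_n\mu_y(n)\,\phi_z(n),\qquad\text{with }\sum_n|\mu_y(n)|\le1
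\text{ for every }y.
\end{equation}
Its \emph{amplitudes} are $\eta_n=\max_z|\phi_z(n)|$. For $\kappa>0$, the
\emph{weight} $W_\kappa(A)$ is the infimum of $\sum_n\eta_n^\kappa$ over all
factorizations of $A$.
\end{definition}

Here $n$ labels a bump, $\phi_z$ lists the heights of response $z$, and $\mu_y$
is a signed measure. For the $N\times N$ identity matrix $I_N$, disjoint
supports correspond to the trivial bound $W_\kappa(I_N)\le N$.

\begin{theorem}[Light Factorization of the Identity]\label{thm:identity}
For every $\kappa>4$ there is $c>0$ such that, for all large integers $j$,
\begin{equation}\label{eq:identity}
\log\boxed{W_\kappa(I_{2^j})}\le j^{\,1-c/\log\log j}.
\end{equation}
For $0<\kappa\le4$, we have $W_\kappa(I_N)\le N^{1-\kappa/4+o(1)}$.
\end{theorem}

The proof starts from a graph on $v$ vertices whose edges split into $t$ induced
matchings, each with $r$ edges. An index $y$ writes a codeword on each matching,
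and so defines a quadratic form in $v$ variables over a field of size $K$. The
Gram matrix $G$ of the associated sign vectors is close to the identity and has
a factorization with $K^v$ terms.

It remains to cancel the off-diagonal entries of $G$. On the vertices of one
matching, the rest of the form is affine, because the matching is induced. As a
result, the entries of $G$ whose indices differ on that matching factor with
about $K^v$ terms of amplitude about $K^{-r}$. Their weight is at most one when
$\kappa r$ exceeds $v$ by a constant factor. A finite recursion over the first
differing matching then converts $G$ into the identity exactly. The weight is
$2^{O(v)}$, while the number of indices is $2^{rt}$. The constant $4$ appears
because $t$ can tend to infinity with $r/v$ arbitrarily close to $1/4$.

\section{Related Work}

\mypara{Prediction and recovery.}
The model, the bound~\eqref{eq:source}, and the idea of measuring a uniform
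residual on one fixed family are due to \citet{Zhang2026}. Their lower bound
assigns private queries to pairs of states. \citet{White2026} study the related
problem of selecting coordinates that preserve pairwise $\ell_\infty$ distances.
Both problems concern pairs, and both have polynomial budgets. In
Theorem~\ref{thm:main} the \textit{encoder} already separates every pair.

\mypara{Linear sampling.}
When the inputs identify the state, $\Tcal^\infty_m$ is the $m$th linear
sampling number of $\Fcal$ in the uniform norm on $\Ucal\setminus Q$, with an
offset allowed. The closest earlier results compare such numbers with the
Kolmogorov width of order $n$. \citet{Kashin2023} lose a constant factor using
$9^n$ samples, and \citet{Krieg2024} lose a factor $O(\sqrt n)$ using $2n$
samples. The former also show that discretizing the uniform norm within a
constant factor can require exponentially many points.
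Theorem~\ref{thm:multiplier} is an analogue of that phenomenon, and its proof
uses familiar arguments. \citet{Ullrich2025} bounds sampling numbers by entropy
numbers for convex classes. We know of no earlier class with polynomial
\emph{covering numbers} whose linear sampling numbers decay more slowly than
every power.

\mypara{Reduced bases.}
Choosing targets also amounts to choosing a reduced basis from the set of
response functions. In a Hilbert space, such bases inherit every polynomial rate
of the Kolmogorov widths~\citep{Binev2011}. \citet{DeVore2013} show that a
factor $\sqrt n$ can be lost in $\ell_\infty$. Their example consists of scaled
coordinate vectors, so it has as many separated elements as it needs samples. It
does not separate the sampling budget from the covering number.

\mypara{Induced matchings and quadratic forms.}
Graphs made of large induced matchings originate with \citet{Ruzsa1978}.
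\citet{Fischer2002} constructed $v^{\Omega(1/\log\log v)}$ matchings of linear
size, and \citet{Goel2012} brought the size close to $v/4$.
Lemma~\ref{lem:rs} is a version of their construction, included for
completeness. Above density $1/4$ the number of matchings is
bounded~\citep{Fox2017}, so a better graph cannot lower the constant $4$ in our
argument. Quadratic forms are a classical source of nearly orthogonal sign
vectors~\citep{Delsarte1975}. What we add is the use of induced matchings to
factor their correlations with small weight, together with the recursion that
removes those correlations exactly.

\section{Conclusion}

We asked whether the polynomial target budget for state recovery survives when
the state must be read out by an affine or polynomial map. At a fixed
multiplier, the affine budget is exponential. From covering exponent four
onward, the budget is superpolynomial for every fixed degree, even at exact
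prediction. Two questions remain. We do not know whether exact prediction admits
a polynomial budget for $2\le d<4$. For $d\ge4$ we have shown that the
polynomial exponent of the worst-case residual is zero, but a gap remains
between our lower bound and the upper bound $(\log m)^{-1/d}$.

\clearpage
\appendix
\begin{center}
\Large\scshape Limits of Ontic State Recovery through Polynomial Readouts\\(Appendix)
\end{center}

Appendices~\ref{app:upper} and~\ref{app:multiplier} treat the upper bounds and
the fixed multiplier. Appendix~\ref{app:identity} factors the identity, and
Appendix~\ref{app:exact} turns that factorization into a state family. The proof
of Theorem~\ref{thm:main} uses only Lemma~\ref{lem:bumps} and the last two
appendices.

\section{General Case}\label{app:upper}

For fixed $e$, the map $u\mapsto E_1(u;e)$ is a seminorm on the bounded
functions on $\Fcal$. It vanishes on constants and is at most the supremum norm.
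Both upper bounds follow by approximating every response function by target
responses. The first uses the chaining argument of \citet{Kolmogorov1959}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\Delta$ be the diameter of $\Fcal$, fix $f_0\in\Fcal$, and put
$u_q=\hat q-f_0(q)$. Each $u_q$ is $1$-Lipschitz and bounded by $\Delta$. In
particular $\Rcal^1_Q(e)\le\Delta$, so it suffices to treat large $m$.

\emph{Count the response patterns.} For $0\le i\le J$, let $\Fcal_i$ be the
centers of a $2^{-i}$-cover, with $|\Fcal_i|\le C2^{id}$. The \emph{pattern} of
$q$ is the list of integers $\lfloor2^iu_q(f)\rfloor$ for $0\le i\le J$ and
$f\in\Fcal_i$. An entry at level $0$ has at most $2\Delta+2$ possible values.
For $i\ge1$, each $f\in\Fcal_i$ is within $2^{1-i}$ of a center at level $i-1$.
The entry of that center confines $2^iu_q(f)$ to an interval of length $6$,
which leaves at most $7$ values. The number of patterns is therefore at most
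$\exp(A_02^{Jd})$, where $A_0$ depends only on $C,d,\Delta$.

\emph{Keep one query per pattern.} Let $P$ contain one query for each pattern
occurring in $\Ucal\setminus Q$. If $q$ and $p$ have the same pattern, then
$|u_q-u_p|\le2^{-J}$ on $\Fcal_J$, and so $|u_q-u_p|\le3\cdot2^{-J}$ on $\Fcal$.
Hence $\Rcal^1_Q(e)\le\Lcal^1_{Q,P}(e)+3\cdot2^{-J}$ for every $e$. Taking the
largest $J$ with $A_02^{Jd}\le\log m$ gives the first bound.

\emph{Use a sampling projection.} \citet[Theorem~1]{Krieg2024} prove the
following, with an absolute constant $C_1$. For every $n$-dimensional space $V$
of bounded complex functions on a set, there are points $p_1,\dots,p_{2n}$ and
functions $\varphi_i\in V$ such that $\Pi f=\sum_if(p_i)\varphi_i$ is a
projection onto $V$ of norm at most $C_1\sqrt n$ in the supremum norm.

Put $n=\lfloor m/2\rfloor\ge C$ and $\varepsilon=(C/n)^{1/d}$. Apply this result
on $\Ucal\setminus Q$ to the span of the centers of an $\varepsilon$-cover,
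which has dimension at most $n$. Every $f\in\Fcal$ then satisfies
$\|f-\Pi f\|_\infty\le(1+C_1\sqrt n)\varepsilon$. Taking real parts, each
$\hat q$ with $q\notin Q$ lies within this distance of the real span of the
$\hat p_i$. If these targets have zero affine prediction error, then
$E_1(\cdot\,;e)$ vanishes on their span. This gives the second bound.
\end{proof}

\section{Sharpness at a Fixed Multiplier}\label{app:multiplier}

Fix a smooth $\psi:\Rbb^k\to[0,1]$ with compact support in $(0,1)^k$ and value
$1$ at the center. For a cube $R=x_0+[0,\ell]^k$, write
$\psi_R(x)=\psi((x-x_0)/\ell)$.

\begin{lemma}[Disjoint Bumps]\label{lem:bumps}
There is $c_0=c_0(k,s)\in(0,1]$ with the following property. If finitely many
cubes $R_n\subseteq[0,1]^k$ have disjoint interiors and sides $\ell_n$, and if
$|a_n|\le c_0\ell_n^s$, then $\|\sum_na_n\psi_{R_n}\|_{C^s}\le1$.
\end{lemma}

\begin{proof}
Put $\theta=s-\bar s\in(0,1]$. Implied constants depend only on $k,s,\psi$. A
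single term $g$, with side $\ell\le1$, satisfies
$\|\partial^\beta g\|_\infty\lesssim c_0\ell^{s-|\beta|}$ for
$|\beta|\le\bar s+1$. This is $\lesssim c_0$ when $|\beta|\le\bar s$. When
$|\beta|=\bar s$, it also gives
\[
|\partial^\beta g(x)-\partial^\beta g(x')|
\lesssim c_0\min\{\ell^\theta,\ell^{\theta-1}\|x-x'\|_\infty\}
\le c_0\|x-x'\|_\infty^\theta .
\]
The supports are disjoint, so at most two terms contribute at a given pair
$x,x'$. The norm of the sum is thus $\lesssim c_0$, and we choose $c_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiplier}]
The upper bound is Proposition~\ref{prop:upper}.

\emph{Construct the family.} For each integer $H\ge1$, divide $[0,1]^k$ into
$N=H^k$ equal cubes $R_n$, and put $\eta=c_0H^{-s}$. Include the query
$g_\sigma=\eta\sum_n\sigma_n\psi_{R_n}$ for each $\sigma\in\{\pm1\}^N$. By
Lemma~\ref{lem:bumps}, these queries, over all $H$, define a $(k,s)$-cube
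family.

\emph{Find a relation that the targets nearly satisfy.} Fix $P$ with $|P|\le m$.
Take the least $H$ with $N\ge32c_0^{-2}\Lambda^2\log(4m)$. Let $x_n$ be the
center of $R_n$ and $x_n'$ one of its corners, and define
\[
\mu_\sigma(u)=\frac1{2N}\sum_n\sigma_n\bigl(u(x_n)-u(x_n')\bigr).
\]
This functional annihilates constants, satisfies
$|\mu_\sigma(u)|\le\|u\|_\infty$, and has $\mu_\sigma(g_\sigma)=\eta/2$.
By~\eqref{eq:cube-metric}, $|\hat p(x_n)-\hat p(x_n')|\le H^{-s}$ for every
query $p$. For uniformly random signs, Hoeffding's inequality shows that
\[
|\mu_\sigma(\hat p)|\le\frac{H^{-s}}2\sqrt{\frac{2\log(4m)}N}\le\frac{\eta}{8\Lambda}
\]
except with probability at most $1/(2m)$. Fix $\sigma$ for which this holds for
all $p\in P$.

\emph{Impose the relation.} Put $\lambda_p=2\mu_\sigma(\hat p)/\eta$ and
$e=(\hat p-\lambda_pg_\sigma)_{p\in P}$. Since $|\lambda_p|\le1/(4\Lambda)$, we
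have $\Lcal^1_{Q,P}(e)\le\eta/(4\Lambda)$. The functional $\mu_\sigma$
annihilates every affine function of $e$, so
$\Rcal^1_Q(e)\ge\mu_\sigma(g_\sigma)=\eta/2$. Therefore
\[
\Rcal^1_Q(e)-\Lambda\Lcal^1_{Q,P}(e)\ge\frac{c_0}4H^{-s}\ge c\,(\Lambda^2\log m)^{-s/k},
\]
where the last step uses the minimality of $H$.
\end{proof}

\section{Factoring the Identity}\label{app:identity}

We collect the rules for combining factorizations, construct the graph, and then
factor the correlations of quadratic forms on it. The entrywise product of
matrices is written $A\circ B$.

\subsection{Rules for the Weight}

\begin{lemma}[Weight Calculus]\label{lem:calculus}
For every $\kappa>0$, the following hold.
\begin{enumerate}
\item[(a)] $W_\kappa(A\circ B)\le W_\kappa(A)W_\kappa(B)$.
\item[(b)] $W_\kappa(\pm A_1\pm\dots\pm A_T)\le T^\kappa\sum_iW_\kappa(A_i)$.
\item[(c)] For any map $\iota:Y'\to Y$, the matrix $A(\iota(y),\iota(z))$ has
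weight at most $W_\kappa(A)$. In particular, $W_\kappa(I_N)$ is nondecreasing in
$N$. It is also at least $1$.
\item[(d)] If $\kappa<\kappa'$, then
$W_\kappa(I_N)\le2^{\kappa+1}N^{1-\kappa/\kappa'}W_{\kappa'}(I_N)^{\kappa/\kappa'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use pairs $(n,n')$ as indices, with factors $\mu_y(n)\mu'_y(n')$ and
$\phi_z(n)\phi'_z(n')$. For (b), concatenate the factorizations, dividing each
$\mu$ by $T$ and multiplying each $\phi$ by $\pm T$. For (c), use
$\mu_{\iota(y)}$ and $\phi_{\iota(z)}$. A diagonal entry equal to $1$ forces
some amplitude to be at least $1$.

For (d), take a factorization of $I_N$ with $S=\sum_n\eta_n^{\kappa'}$, and put
$\tau=(S/N)^{1/\kappa'}$. Write $I_N=A_1+A_2$, where $A_1$ collects the terms
with $\eta_n>\tau$. Then
$W_\kappa(A_1)\le\tau^{\kappa-\kappa'}S=N\tau^\kappa$. The entries of $A_2$ are
at most $\tau$ in absolute value. The factorization $\mu_y(n)=\one[n=y]$,
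$\phi_z(n)=A_2(n,z)$ therefore gives $W_\kappa(A_2)\le N\tau^\kappa$. Apply (b)
and take the infimum over $S$.
\end{proof}

\subsection{Induced Matchings}

A matching in a graph is \emph{induced} if no other edge of the graph joins two
of its vertices. The next lemma follows \citet{Fischer2002} and
\citet{Goel2012}.

\begin{lemma}[Many Large Induced Matchings]\label{lem:rs}
Let $0<\gamma<1$ and let $H\ge2$ be an integer. There is a graph on $v=2(2H)^H$
vertices whose edges are partitioned into
$t=\lfloor\exp(\gamma^2H/4)\rfloor\le v$ induced matchings, each with the same
number $r\ge(1-\gamma)v/4$ of edges.
\end{lemma}

\begin{proof}
\emph{Choose the directions.} Two independent uniform vectors in $\{\pm1\}^H$
have inner product exceeding $\gamma H$ in absolute value with probability at
most $2\exp(-\gamma^2H/2)$. Since $t(t-1)\exp(-\gamma^2H/2)<1$, there are
$\sigma_1,\dots,\sigma_t\in\{\pm1\}^H$ with
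$|\langle\sigma_i,\sigma_l\rangle|\le\gamma H$ for $i\ne l$. These vectors are
distinct modulo $2H$.

\emph{Define the matchings.} Take a left and a right copy of
$(\mathbb Z/2H\mathbb Z)^H$, and let $J$ be the set of residues
$1,\dots,\lceil(1-\gamma)H\rceil$. The matching $M_i$ joins the left vertex $u$
to the right vertex $u+\sigma_i$ whenever $\langle u,\sigma_i\rangle\in J$.
Different matchings share no edge. The homomorphism
$u\mapsto\langle u,\sigma_i\rangle$ is onto, so $M_i$ has
$r=|J|(2H)^{H-1}\ge(1-\gamma)v/4$ edges.

\emph{Check that they are induced.} The inner product with $\sigma_i$ lies in
$J$ on the left vertices of $M_i$, and in $J+H$ on its right vertices. Suppose
an edge $(u,u+\sigma_l)$ with $l\ne i$ joins two such vertices. Then
$\langle\sigma_l,\sigma_i\rangle\equiv H+b\pmod{2H}$ for an integer $b$ with
$|b|\le|J|-1<(1-\gamma)H$. This forces
$|\langle\sigma_l,\sigma_i\rangle|\ge H-|b|>\gamma H$, a contradiction.
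\end{proof}

\subsection{Quadratic Forms on the Graph}

Fix a graph on $v$ vertices whose edges are partitioned into induced matchings
$M_1,\dots,M_t$ of size $r$. Fix an integer $w\ge3$, let $\Fbb$ be the field
with $2^w$ elements, and let $\chi:\Fbb\to\{\pm1\}$ be a nontrivial additive
character. All expectations below are uniform, so that
$\Ebb_{a\in\Fbb}\,\chi(\beta a)=\one[\beta=0]$.

We need a code $\Ccal\subseteq\Fbb^r$ that contains $0$, has exactly $2^r$
words, and has minimum Hamming distance at least $(1-2/w)r$. The usual greedy
argument provides one. At most $2^r\cdot2^{(w-2)r}$ words lie at smaller
distance from a given word, while $|\Fbb^r|=2^{wr}$. A maximal code containing
$0$ thus has at least $2^r$ words, and we discard the excess.

Let $Y=\Ccal^t$, so that $|Y|=2^{rt}$. For $y=(y_1,\dots,y_t)\in Y$, index the
symbols of $y_i$ by the edges of $M_i$. Attach a variable $a_u\in\Fbb$ to each
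vertex $u$, and define
\begin{equation}\label{eq:forms}
\theta_y(a)=\sum_{i=1}^t\ \sum_{uu'\in M_i}y_i(uu')\,a_ua_{u'},
\qquad
G(y,z)=\Ebb_{a\in\Fbb^v}\,\chi(\theta_y(a))\chi(\theta_z(a)).
\end{equation}
Then $G(y,y)=1$. The defining average is a factorization with $2^{wv}$ terms of
amplitude $1$, so
\begin{equation}\label{eq:G-weight}
W_\kappa(G)\le2^{wv}.
\end{equation}
The key point is that the entries whose indices differ on a given matching have
a much lighter factorization.

\begin{lemma}[One Differing Matching]\label{lem:block}
For $1\le i\le t$, let $B_i(y,z)=G(y,z)\,\one[y_i\ne z_i]$. Then
\begin{equation}
W_\kappa(B_i)\le2^{wv+r}\cdot2^{-\kappa(w-2)r}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Split the variables.} Write $a=(a',a'')$, where $a'\in\Fbb^{2r}$ holds the
variables on the vertices of $M_i$ and $a''\in\Fbb^{v-2r}$ holds the others. For
$\zeta\in\Fbb^r$ put
$\vartheta_\zeta(a')=\sum_{uu'\in M_i}\zeta(uu')a_ua_{u'}$. Because $M_i$ is
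induced, every other edge involves at most one variable of $a'$. Hence
\begin{equation}\label{eq:split}
\theta_y(a',a'')=\vartheta_{y_i}(a')+\langle\lambda_y(a''),a'\rangle+c_y(a'')
\end{equation}
for some $\lambda_y(a'')\in\Fbb^{2r}$ and $c_y(a'')\in\Fbb$.

\emph{Define the factors.} Use the indices
$n=(a'',\zeta,\lambda)\in\Fbb^{v-2r}\times\Ccal\times\Fbb^{2r}$. There are
$2^{wv+r}$ of them. Put
\begin{align*}
\mu_y(n)&=2^{-w(v-2r)}\,\chi(c_y(a''))\,\one[\zeta=y_i]\,\one[\lambda=\lambda_y(a'')],\\
\phi_z(n)&=\one[\zeta\ne z_i]\ \Ebb_{a'}\,
\chi\bigl(\vartheta_\zeta(a')+\langle\lambda,a'\rangle+\theta_z(a',a'')\bigr).
\end{align*}
For each $y$ and $a''$, exactly one pair $(\zeta,\lambda)$ has $\mu_y(n)\ne0$.
Thus $\sum_n|\mu_y(n)|=1$, and~\eqref{eq:split} gives
\[
\sum_n\mu_y(n)\phi_z(n)
=\one[y_i\ne z_i]\ \Ebb_{a''}\Ebb_{a'}\,\chi\bigl(\theta_y(a)+\theta_z(a)\bigr)
=B_i(y,z).
\]

\emph{Bound the amplitudes.} Let $\zeta\ne z_i$. By~\eqref{eq:split} for $z$,
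the argument of $\chi$ in $\phi_z(n)$ is $\vartheta_{\zeta+z_i}(a')$ plus an
affine function of $a'$. The edges of $M_i$ are disjoint, so the expectation is,
up to sign, a product over those edges of factors
\[
\Ebb_{b,b'\in\Fbb}\,\chi(\beta bb'+\nu b+\nu'b')
=\Ebb_{b'\in\Fbb}\,\chi(\nu'b')\,\one[\beta b'+\nu=0].
\]
Here $\beta$ is the symbol of $\zeta+z_i$ on the edge, and $\nu,\nu'\in\Fbb$.
Every factor has absolute value at most $1$, and exactly $2^{-w}$ when
$\beta\ne0$. The field has characteristic two, so $\beta\ne0$ precisely where
$\zeta$ and $z_i$ differ. This happens on at least $(1-2/w)r$ edges. Therefore
$|\phi_z(n)|\le2^{-(w-2)r}$.
\end{proof}

\subsection{Exact Cancellation}

Subtracting all the $B_i$ from $G$ would remove some entries several times. We
instead charge each entry to the first matching on which its indices differ.
Recognizing that matching is an equality test on a shorter prefix, which allows
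an induction.

\begin{lemma}[Prefix Recursion]\label{lem:recursion}
If $\kappa(w-2)r\ge wv+r$, then $W_\kappa(I_{2^{rt}})\le2^{(\kappa+1)t+wv}$.
\end{lemma}

\begin{proof}
For $0\le l\le t$, let $y^{(l)}=(y_1,\dots,y_l,0,\dots,0)\in Y$, and define
\[
\Delta_l(y,z)=\one[y^{(l)}=z^{(l)}],\qquad
G_l(y,z)=G(y^{(l)},z^{(l)}),\qquad
B_{l,i}(y,z)=B_i(y^{(l)},z^{(l)}).
\]
By Lemma~\ref{lem:calculus}(c), the bound~\eqref{eq:G-weight},
Lemma~\ref{lem:block} and the hypothesis,
\begin{equation}\label{eq:pieces}
W_\kappa(G_l)\le2^{wv},\qquad W_\kappa(B_{l,i})\le1 .
\end{equation}

\emph{The recursion.} We claim that
\begin{equation}\label{eq:recursion}
\Delta_l=G_l-\sum_{i=1}^lB_{l,i}\circ\Delta_{i-1}.
\end{equation}
The $i$th summand equals $G_l(y,z)$ if $i$ is the first index with $y_i\ne z_i$,
and vanishes otherwise. If $y^{(l)}=z^{(l)}$, all summands vanish and
$G_l(y,z)=1$. If not, the first differing index is at most $l$, and the right
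side is zero.

\emph{Count the terms.} We show by induction that $\Delta_l$ is a signed sum of
$2^l$ matrices, each of weight at most $2^{wv}$. This holds for
$\Delta_0=G_0$. Substituting the expansions of $\Delta_0,\dots,\Delta_{l-1}$
into~\eqref{eq:recursion} gives $1+\sum_{i=1}^l2^{i-1}=2^l$ terms.
By~\eqref{eq:pieces} and Lemma~\ref{lem:calculus}(a), multiplying a term by
$B_{l,i}$ does not increase its weight. This completes the induction. Finally,
$\Delta_t$ is the identity matrix on $Y$, and Lemma~\ref{lem:calculus}(b) with
$T=2^t$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
\emph{Fix the constants.} Let $\kappa>4$. Choose $\gamma\in(0,1)$ with
$\kappa(1-\gamma)>4$, and then an integer $w\ge3$ with
\[
\bigl(\kappa(w-2)-1\bigr)\frac{1-\gamma}4\ge w .
\]
Write $v_H,r_H,t_H$ for the parameters in Lemma~\ref{lem:rs}. They satisfy the
hypothesis of Lemma~\ref{lem:recursion}. Since $t_H\le v_H$, monotonicity gives
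\begin{equation}\label{eq:log-weight}
\log_2W_\kappa(I_{2^j})\le(\kappa+1+w)\,v_H\qquad\text{whenever }j\le r_Ht_H .
\end{equation}

\emph{Choose the graph.} For large $j$, take the least $H$ with $r_Ht_H\ge j$.
Then $r_{H-1}t_{H-1}<j$, so $v_{H-1}=O(j\exp(-\gamma^2H/4))$. Also
$v_H\le6Hv_{H-1}$. Since $H\to\infty$ with $j$, the right side
of~\eqref{eq:log-weight} is at most $j\exp(-\gamma^2H/5)$ for large $j$.
Moreover, $j\le v_H^2=4(2H)^{2H}$ implies $H\ge\log j/(3\log\log j)$ for large
$j$. This proves~\eqref{eq:identity} with $c=\gamma^2/15$.

\emph{Smaller exponents.} By monotonicity in $N$, we have shown that
$W_{\kappa'}(I_N)=N^{o(1)}$ for each $\kappa'>4$. For $\kappa\le4$,
Lemma~\ref{lem:calculus}(d) now gives
\[
\limsup_{N\to\infty}\frac{\log W_\kappa(I_N)}{\log N}\le1-\frac\kappa{\kappa'} .
\]
Let $\kappa'$ decrease to $4$.
\end{proof}

\section{Exact Prediction on a Fixed State Family}\label{app:exact}

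We place one block of responses in the cube for each budget and each degree.
Within a block, the same arrangement of bumps is repeated on a fine grid. The
repetition prevents a polynomial from using the coordinates of $x$ to tell the
bumps apart.

We use Markov's inequality for polynomials: if a real polynomial of degree at
most $D$ is bounded in absolute value by $S$ on an interval of length $L$, then
its derivative is bounded there by $2D^2S/L$.

\begin{proposition}[Realizing a Factorization]\label{prop:realize}
Let $\kappa=k/s$. There are a fixed $(k,s)$-cube family and a constant
$c_1=c_1(k,s)>0$ such that, for all integers $j,D\ge1$ and all target sets with
$|P|<2^j$,
\begin{equation}
\Rcal^D_Q(e_P)\ge c_1\,D^{-2-4s}\,j^{-2s}\,W_\kappa(I_{2^j})^{-1/\kappa}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Pack the bumps.} For each $j$, let $Y_j=\{1,\dots,2^j\}$. Choose a
factorization $(\mu,\phi)$ of the identity on $Y_j$, with positive amplitudes
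and
\[
S_j\coloneqq\sum_n\eta_n^\kappa\le2W_\kappa(I_{2^j}).
\]
Let $\ell_n$ be the largest of $1,\frac12,\frac14,\dots$ with
$\ell_n^k\le\eta_n^\kappa/S_j$. Then
\begin{equation}\label{eq:sides}
\sum_n\ell_n^k\le1,\qquad \eta_nS_j^{-1/\kappa}\le(2\ell_n)^s .
\end{equation}
Cubes with these sides fit in $[0,1]^k$ with disjoint interiors. To see this,
place them as dyadic cubes in decreasing order of size. At each step the unused
region has positive volume and consists of dyadic cubes of the current side.

\emph{Construct the family.} For each pair $(j,D)$, reserve a closed cube
$\Omega_{j,D}$ of side $L=(2jD)^{-2}$. These sides sum to
$\frac14(\pi^2/6)^2<1$, so the cubes can be placed along the diagonal of
$[0,1]^k$ with disjoint interiors. Divide $\Omega_{j,D}$ into equal cells of
side
\[
h=\frac{L}{4kD^2}=\frac1{16kj^2D^4}.
\]
In each cell $\Gamma$, place a copy of the packing for $j$, scaled by $h$, and
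call its cubes $R_{\Gamma,n}$. For $z\in Y_j$, include the query
\begin{equation}
g_z=\rho\sum_\Gamma\sum_n\phi_z(n)\,\psi_{R_{\Gamma,n}},
\qquad \rho=c_0(h/2)^sS_j^{-1/\kappa}.
\end{equation}
By~\eqref{eq:sides}, $|\rho\,\phi_z(n)|\le c_0(h\ell_n)^s$, so
Lemma~\ref{lem:bumps} gives $\|g_z\|_{C^s}\le1$. These queries, over all pairs
$(j,D)$, define one $(k,s)$-cube family.

\emph{Choose an omitted query.} Fix $j$, $D$ and $P$ with $|P|<2^j$, and write
$\Omega=\Omega_{j,D}$. Some query $g_y$ of this block is not in $P$. Suppose a
polynomial $\pi$ of degree at most $D$ satisfies
$|g_y(x)-\pi(e_P(x))|\le\delta$ on $[0,1]^k$.

On $\Omega$, each coordinate of $e_P(x)$ is a coordinate of $x$, or one of the
$g_z(x)$ with $z\ne y$, or zero. Replace each $g_z(x)$ by a formal variable
$\xi_z$. The error $g_y-\pi\circ e_P$ becomes a polynomial $\Phi(x,\xi)$ on
$\Rbb^k\times\Rbb^{Y_j}$, of degree at most $D$. With
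$g(x)=(g_z(x))_{z\in Y_j}$, it satisfies
\begin{equation}\label{eq:Phi}
\frac{\partial\Phi}{\partial\xi_y}\equiv1,
\qquad |\Phi(x,g(x))|\le\delta\quad\text{for }x\in\Omega .
\end{equation}

\emph{Separate position from response.} Let
$\xi^{(n)}=\rho\,(\phi_z(n))_{z\in Y_j}$. Fix $n$ and $\tau\in[0,1]$. The bump
$\psi$ takes every value in $[0,1]$, so every cell contains a point $x'$ with
$g(x')=\tau\xi^{(n)}$. At that point $|\Phi(x',\tau\xi^{(n)})|\le\delta$.

Let $S=\max_{x\in\Omega}|\Phi(x,\tau\xi^{(n)})|$. By Markov's inequality, each
partial derivative of $x\mapsto\Phi(x,\tau\xi^{(n)})$ is at most $2D^2S/L$ in
absolute value on $\Omega$. Comparing a maximizer with the point $x'$ in its
cell gives
\[
S\le\delta+kh\cdot\frac{2D^2S}{L}=\delta+\frac S2 .
\]
Hence $|\Phi(x,\tau\xi^{(n)})|\le2\delta$ for all $x\in\Omega$, all $n$, and all
$\tau\in[0,1]$.

\emph{Extract a linear readout.} Fix $x_0\in\Omega$ and let
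$b=\nabla_\xi\Phi(x_0,0)$. By~\eqref{eq:Phi}, $b_y=1$. Markov's inequality for
$\tau\mapsto\Phi(x_0,\tau\xi^{(n)})$, at $\tau=0$, gives
\[
|\langle b,\xi^{(n)}\rangle|\le4D^2\delta\qquad\text{for every }n .
\]

\emph{Apply the signed measure.} Since $\sum_n\mu_y(n)\phi_z(n)=\one[y=z]$ and
$\sum_n|\mu_y(n)|\le1$,
\[
\rho=\rho\,b_y=\sum_n\mu_y(n)\,\langle b,\xi^{(n)}\rangle\le4D^2\delta .
\]
Thus $\Rcal^D_Q(e_P)\ge\rho/(4D^2)$. Substituting the values of $\rho$ and $h$
proves the claim, with $c_1=c_0(32k)^{-s}2^{-1/\kappa}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the family of Proposition~\ref{prop:realize}. Given $m$, put
$j=\lfloor\log_2m\rfloor+1$, so that $m<2^j\le2m$, and set
\[
\delta_m=c_1\,j^{-2s}\,W_\kappa(I_{2^j})^{-1/\kappa}.
\]
The proposition gives $\Rcal^D_Q(e_P)\ge D^{-2-4s}\delta_m$ whenever
$|P|\le m$. Taking $D=1$ gives $\Tcal^\infty_m\ge\delta_m$.

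If $\kappa\le4$, Theorem~\ref{thm:identity} gives
$\delta_m\ge m^{-1/\kappa+1/4-o(1)}$, which is $m^{-o(1)}$ at $\kappa=4$. If
$\kappa>4$, it gives
\[
\log(1/\delta_m)\le\kappa^{-1}j^{\,1-c/\log\log j}+O(\log j).
\]
Since $j=\Theta(\log m)$, this implies~\eqref{eq:main-rate} for large $m$, with
$c/2$ in place of $c$. Finally, $(\log m)^{-c/\log\log\log m}\to0$ for every
$c>0$, so the right side of~\eqref{eq:main-rate} is $m^{-o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
The number $m(\varepsilon)$ is finite by Proposition~\ref{prop:upper}. Let $P$
attain it. Since $\Lcal^1_{Q,P}(e_P)=0$, Theorem~\ref{thm:main} gives
\[
\delta_{m(\varepsilon)}\le\varepsilon D^{2+4s}\le\varepsilon^{1/(3+4s)} .
\]
For each $\beta>0$ there is $c_\beta>0$ with $\delta_m\ge c_\beta m^{-\beta}$
for all $m\ge1$. Therefore
\[
\liminf_{\varepsilon\to0}\frac{\log m(\varepsilon)}{\log(1/\varepsilon)}
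\ge\frac1{\beta(3+4s)},
\]
and $\beta$ is arbitrary.
\end{proof}

\end{document}
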